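# A Sharp Anisotropy Threshold for the Two-Frames Invariant EKF on a Family of Natural Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On natural two-frames systems, the two-frames group invariant extended Kalman filter (TFG-IEKF) of Barrau and Bonnabel has state-independent Jacobians and, under observability assumptions, is a locally convergent observer. We determine how far convergence survives noise on a family of such systems in dimensions 2 and 3. A sensor with an unknown offset observes centred, isotropically spread landmarks. All noises are Gaussian with known covariances, and the process noises are isotropic. On this family the older "imperfect" IEKF returns the exact posterior of the offset.

Let $\alpha$ be the ratio of the smallest to the mean eigenvalue of the sensor's information matrix, and let the attitude noise be nonzero. If $\alpha<1/2$, the error of the TFG-IEKF on a constant offset is almost surely at least $n^{-\alpha-o(1)}$, while its reported standard deviation has order $n^{-1/2}$. There are then also uniformly observable and controllable offset models on which its mean-square error grows exponentially. If $\alpha<1/4$, its error on a linearly drifting offset is almost surely unbounded. The constant $1/2$ is sharp in the limit of small attitude noise. Finally, in the plane, adding the full-order covariance reset almost surely prevents convergence to a constant offset, even for an isotropic sensor.

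## 1 Introduction

An extended Kalman filter (EKF) computes its gains from its own estimates, and this feedback can defeat it. It may converge to wrong parameters [14], or become confident about quantities it has not measured [15]. Invariant filtering weakens the feedback by choosing errors whose Jacobians do not involve the estimates. This has led to local convergence theorems [2] and to consistency properties in mapping problems [4].

Vectors attached to the body, such as biases and lever arms, were first appended to the state additively, giving the imperfect IEKF [3]. Barrau and Bonnabel [1] then introduced the two-frames group (TFG), whose law rotates these vectors too. For *natural* two-frames systems they obtained autonomous and log-linear errors, state-independent Jacobians and local convergence [1, Thms. 7, 8, Props. 5, 6]. They recommended the TFG law over the additive one for biases and lever arms. Their convergence result concerns noise-free data, and the noise matrices in the Riccati equation still depend on the estimate.

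Later work has enlarged the class of tractable systems [5] and constructed global observers [7]. The comparisons of the TFG-IEKF with other filters in noise that we know of are numerical [6, 10], and [6] reports broadly similar asymptotic behaviour among the filters. The full-order covariance reset has been proved to make left and right filters identical, and simulations support its use [8, 9].

This leaves a question: *on natural systems, can the guarantees of [1] be strengthened to guarantees in noise, or at least to a guarantee of doing about as well as the imperfect IEKF?* We show that they cannot, and we locate the boundary on a family where the optimal estimate is known. The filter's attitude corrections slowly turn its covariance relative to the sensor. It ends up with gains that are wrong by a fixed factor along each sensor axis, and this factor does not tend to one as the attitude noise vanishes.

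Several ingredients are known. That a correction changes the frame of the covariance is the starting point of the reset literature [8, 9, 16]. The constant $1/2$ is the classical threshold of stochastic approximation [11] and the gain margin of Riccati designs [12]. We also use asymptotic coupling [13] and averaging. Our contribution is to derive the gain factors from the nonlinear filter, without a small-error assumption, and to determine their consequences.

Section 2 defines the systems and the filters. Section 3 decouples the TFG-IEKF (Prop. 2) and identifies its gain factors (Prop. 3). Section 4 gives the exact error exponent for polynomial offsets (Thm. 1) and the stability threshold for slowly varying random offsets (Thm. 2). Section 5 treats the reset in the plane (Thm. 3). Section 6 applies the results to lever arms and multi-antenna GNSS. Two standard lemmas are in the Appendix.

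## 2 A natural two-frames system with an exact benchmark

**Notation.** Throughout, $d\in\{2,3\}$. The space $\mathfrak g$ of skew $d\times d$ matrices carries the inner product $\frac12\operatorname{tr}(\xi^T\xi')$, and $\mathrm{Ad}_R\xi=R\xi R^T$. The matrix $\nu(\xi)=\int_0^1e^{t\xi}dt$ is the one appearing in the TFG exponential, and $\|\nu(\xi)\|\le1$. A stack of $k$ vectors is an element of $\mathbb R^k\otimes\mathbb R^d$. Matrices acting on different factors commute, and we omit identity factors. The letter $c$ denotes positive constants that may change between occurrences.

### 2.1 The system

**Definition 1 (Landmark system with offset).** The state is $(R_n,X_n)\in SO(d)\times(\mathbb R^k\otimes\mathbb R^d)$, and

$$
\begin{aligned}
R_n&=O_nR_{n-1}\exp(w_n),\qquad X_n=FX_{n-1}+w_n^X,\\
Y_n^m&=R_n^Tb^m-CX_n+V_n^m,\qquad m=1,\dots,M.
\end{aligned}\tag{1}
$$

The $O_n$ are arbitrary deterministic rotations, $F$ is an invertible $k\times k$ matrix, and $C$ is a $1\times k$ row. The known landmarks satisfy

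$$\sum_m b^m=0,\qquad \sum_m b^m(b^m)^T=\beta I,\qquad\beta>0.\tag{2}$$

The initial attitude is arbitrary. The variables $R_0$, $X_0\sim\mathcal N(\hat X_0,S_0\otimes I)$, $w_n\sim\mathcal N(0,\sigma^2I)$, $w^X_n\sim\mathcal N(0,Q\otimes I)$ and $V_n^m\sim\mathcal N(0,N)$ are mutually independent. We assume $\sigma>0$, $S_0\succ0$, $Q\succeq0$ and $N\succ0$.

The vector $CX_n$ is the offset of the sensor, for instance a bias or a lever arm. Condition (2) holds for the vertices of a centred equilateral triangle or regular tetrahedron. Without noise, (1) is a natural two-frames system by [1, Prop. 1 and Thm. 4(a)]. For $d=2$, its attitude equation is the usual gyroscope model.

**Definition 2 (Isotropy index).** Choose the body axes so that $\Lambda:=MN^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\le\dots\le\lambda_d$. Set

$$\bar\lambda=\tfrac1d\operatorname{tr}\Lambda,\qquad \alpha=\lambda_1/\bar\lambda\in(0,1].$$

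### 2.2 The two filters

The TFG-IEKF [1, Def. 14] uses the error $(R\hat R^T,\hat R(X-\hat X))$. It propagates the estimate through the noise-free dynamics. It propagates the covariance $P$ with the Jacobian $\operatorname{diag}(\mathrm{Ad}_{O_n},O_nF)$ and the noise matrix $\operatorname{diag}(\sigma^2I,Q)$.

At the predicted state $(\hat R,\hat X)$, the innovations, their Jacobians and their noise covariance are

$$z^m=\hat R(Y^m+C\hat X)-b^m,\qquad H^m(\xi^R,\xi^X)=-\xi^Rb^m-C\xi^X,\qquad \hat N=\hat RN\hat R^T.$$

In information form, the update is

$$
\begin{gathered}
(P^+)^{-1}=P^{-1}+\sum_m(H^m)^T\hat N^{-1}H^m,\qquad
\mu=P^+\sum_m(H^m)^T\hat N^{-1}z^m,\\
\hat R^+=\exp(\mu^R)\hat R,\qquad \hat X^+=\hat X+\hat R^T\nu(-\mu^R)\mu^X.
\end{gathered}\tag{3}
$$

The imperfect IEKF uses the error $(R\hat R^T,X-\hat X)$ and corrects $\hat X$ additively. Both filters are given the true noise covariances. Both start from $\operatorname{diag}(P_0^R,S_0\otimes I)$, with $P_0^R\succ0$ arbitrary.

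The difference between them can be described for any two-frames system with body-frame outputs and term-by-term rotations. This includes systems with fixed-frame vectors $x$, such as inertial navigation with biases.

**Proposition 1.** *Let $T=\operatorname{diag}(I,I,\hat R)$ act on the components $(R,x,X)$, and put $\tilde P=T^TPT$. In terms of $\tilde P$, the TFG-IEKF is the imperfect IEKF with two changes at each correction $\hat R^+=\hat R\exp(\delta)$. The increment of $\hat X$ is multiplied by $\nu(-\delta)$, and the $X$ rows and columns of $\tilde P$ are rotated by $\exp(-\delta)$.*

*Proof.* The two linearized errors differ by the matrix $T$, which depends only on the estimate. Their Jacobians, noise matrices and gains therefore correspond under $T$. The corrections of $(\hat R,\hat x)$ have the same form, and $\hat R^T\nu(-\mu^R)\mu^X=\nu(-\delta)\hat R^T\mu^X$. Finally, the correction changes $T$ into $T\operatorname{diag}(I,I,e^\delta)$ and leaves $P^+$ unchanged. ∎

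Each of these rotations is small when the gyroscope is accurate. We now study their cumulative effect.

## 3 The TFG-IEKF seen from the sensor

### 3.1 Exact decoupling

Write $\hat R_n,\hat X_n,P_n$ for the values after the $n$-th update, and $e_n=X_n-\hat X_n$. Define $\delta_n\in\mathfrak g$ as the correction $\mu^R$ in the predicted body frame, so that $\hat R_n=O_n\hat R_{n-1}e^{\delta_n}$. Put

$$\nu_n=\nu(-\delta_n),\quad \bar O_n=O_n\cdots O_1,\quad U_n=\bar O_n^T\hat R_n,\quad \Lambda_n=U_{n-1}\Lambda U_{n-1}^T.$$

By (2), averaging the measurements gives

$$y_n:=-\tfrac1M\sum_mY_n^m=CX_n+v_n,\qquad v_n=-\tfrac1M\sum_mV^m_n\sim\mathcal N(0,\Lambda^{-1}).$$

Let $\mathcal F_n$ be generated by the initial state and all noises up to time $n$. Let $\mathcal A$ be generated by $R_0$, all the $w_n$, and all the differences $V_n^m-V_n^{m'}$. The mean of a Gaussian sample is independent of its differences, so $\mathcal A$ is independent of $(X_0,(w_n^X),(v_n))$.

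Define a positive definite operator $J$ on $\mathfrak g$ and a bounded map $g:SO(d)\to\mathfrak g$ by

$$\langle J\xi',\xi\rangle=\beta\operatorname{tr}(\xi^TN^{-1}\xi'),\qquad \langle g(E),\xi\rangle=\beta\operatorname{tr}\big(\xi^TN^{-1}(I-E^T)\big).$$

Let $j$ be the smallest eigenvalue of $J$.

**Proposition 2.** *The covariance of the TFG-IEKF stays block diagonal, and the following hold.*

*(a) With $S_n=\bar O_n^TP_n^X\bar O_n$,*

$$S_n^{-1}=(FS_{n-1}F^T+Q)^{-1}+C^TC\otimes\Lambda_n,\tag{4}$$

$$e_n=(I-K_nC)(Fe_{n-1}+w_n^X)-K_nv_n,\qquad K_n=\nu_nU_{n-1}^TS_nU_{n-1}(C^T\otimes\Lambda).\tag{5}$$

*(b) Let $E_n=\hat R_n^TR_n$ and $W_n=\mathrm{Ad}_{\hat R_n}^TP_n^R\mathrm{Ad}_{\hat R_n}$. Then*

$$
\begin{gathered}
W_n^+=\big((W_{n-1}+\sigma^2I)^{-1}+J\big)^{-1},\qquad
\zeta_n=g(E_{n-1}e^{w_n})+\eta_n,\qquad\delta_n=W_n^+\zeta_n,\\
U_n=U_{n-1}e^{\delta_n},\qquad E_n=e^{-\delta_n}E_{n-1}e^{w_n},\qquad
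W_n=\mathrm{Ad}_{e^{\delta_n}}^TW_n^+\mathrm{Ad}_{e^{\delta_n}},
\end{gathered}\tag{6}
$$

*where $\eta_n\sim\mathcal N(0,J)$ is independent of $(\mathcal F_{n-1},w_n,v_n)$. All variables in (6) are $\mathcal A$-measurable.*

*(c) The imperfect IEKF returns the exact posterior mean and covariance of $X_n$.*

*Proof.* Let $\hat R$ be the predicted attitude. The vectors $\hat b^m=\hat R^Tb^m$ also satisfy (2), and

$$\hat R^Tz^m=\big((E_{n-1}e^{w_n})^T-I\big)\hat b^m-C(X_n-F\hat X_{n-1})+V_n^m.$$

In this frame the Jacobian is $(\xi^R,\xi^X)\mapsto-\xi^R\hat b^m-C\xi^X$. Since $\sum\hat b^m=0$, the cross terms in (3) cancel. Using $\sum\hat b^m(\hat b^m)^T=\beta I$, the two sums in (3), expressed in this frame, become

$$\operatorname{diag}(J,\ C^TC\otimes\Lambda)\qquad\text{and}\qquad\big(\zeta_n,\ (C^T\otimes\Lambda)(y_n-CF\hat X_{n-1})\big).\tag{7}$$

Here $\langle\eta_n,\xi\rangle=-\sum_m(\xi\hat b^m)^TN^{-1}V_n^m$. This expression involves only differences of the $V_n^m$. Given $(\mathcal F_{n-1},w_n,v_n)$, it is centred Gaussian with variance $\langle J\xi,\xi\rangle$. Propagation is also block diagonal, so (a) and (b) follow by induction.

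The same cancellation shows that the $X$ part of the imperfect IEKF is the linear Kalman filter for the measurements $y_n$. The remaining data, namely the differences $Y_n^m-Y_n^{m'}$, are $\mathcal A$-measurable. They are thus independent of the process $(X_n,y_n)$, which proves (c). ∎

### 3.2 The filter forgets the axes of the sensor

**Proposition 3.** *There is a deterministic matrix $\Gamma=\operatorname{diag}(\gamma_i)$, depending only on $\sigma,\beta,N$, such that almost surely*

$$\frac1n\sum_{l\le n}\Lambda_l\to\bar\lambda I,\qquad \frac1n\sum_{l\le n}\nu_l\to\Gamma.$$

*The averages over steps $m+1,\dots,m+n$ also converge in conditional probability given $\mathcal F_m$, uniformly in $m$ and in the past. Moreover $1-c\sigma^2\le\gamma_i\le1$, with $c$ depending only on $\beta,N$.*

*Proof.* We have $(\sigma^{-2}+\|J\|)^{-1}I\preceq W_n^+\preceq j^{-1}I$. Thus $Z_n=(U_n,E_n,W_n)$ is a homogeneous Feller chain on a compact space, and it has an invariant law $\pi$.

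*Uniqueness of $\pi$.* Given the past and $w_n$, the correction $\delta_n$ is Gaussian. Its mean is bounded, and its covariance is bounded above and below. The exponential maps a compact ball onto $SO(d)$ with bounded Jacobian. Hence the conditional law of $(e^{w_n},e^{\delta_n})$ dominates a fixed positive multiple of Haar measure on $SO(d)^2$, and so does that of $(U_n,E_n)$. Two copies of the chain can therefore be given the same $(U_1,E_1)$ with positive probability.

From then on, use the same $w_n$ in both copies and couple their corrections maximally. If $W\preceq(1+\varepsilon)W'$ and $W'\preceq j^{-1}I$, then

$$W+\sigma^2I\preceq(1+q\varepsilon)(W'+\sigma^2I),\qquad q=(1+j\sigma^2)^{-1}<1.$$

Both the map $W\mapsto(W^{-1}+J)^{-1}$ and conjugation preserve such an inequality. So $\|W_n-W_n'\|\le cq^n$ for as long as the corrections agree. The next corrections then agree with probability at least $\max(c',1-cq^n)$, where $c'>0$. The product of these bounds is positive. With positive probability, the distance between the two copies therefore tends to zero.

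By Birkhoff's theorem, two ergodic invariant laws must then give the same mean to every continuous function. Hence $\pi$ is unique.

*Averages.* Let $\mathcal P$ be the transition operator and $f$ a continuous function. Then $\frac1n\sum_{l<n}\mathcal P^lf\to\pi(f)$ uniformly, since otherwise compactness would give a second invariant law. Thus $f-\pi(f)$ is a uniform limit of functions $\varphi-\mathcal P\varphi$ with $\varphi$ continuous.

Along the chain, the sum of such a function is a bounded term plus a martingale with bounded increments. This gives both kinds of convergence for $f(Z_l)$, and in particular for $\Lambda_l$. It also gives them for $\nu_l$, which is a continuous function of $Z_{l-1}$ plus a bounded martingale difference.

*Limits.* The recursion (6) commutes with left multiplication of $U$ by a fixed rotation. So $U$ is Haar distributed under $\pi$, and the mean of $U\Lambda U^T$ is $\bar\lambda I$.

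Since $N$ is diagonal, the recursion and the laws of its noises are also invariant under conjugation by diagonal matrices with entries $\pm1$. The stationary mean $\Gamma$ of $\nu_n$ commutes with all these matrices, so it is diagonal.

The diagonal entries of $\nu(-\delta)$ lie in $[1-|\delta|^2/6,\,1]$. Also $\|W_n\|\le((\|W_{n-1}\|+\sigma^2)^{-1}+j)^{-1}$. The attracting fixed point $p$ of this scalar recursion satisfies $jp(p+\sigma^2)=\sigma^2$. In the stationary regime we therefore have $\|W_n^+\|^2\le\sigma^2/j$ and

$$\mathbb E|\delta_n|^2\le\frac{\sigma^2}{j}\big(\max|g|^2+\operatorname{tr}J\big).$$

This gives the bounds on $\gamma_i$. ∎

**Definition 3 (Gain factors).** Set $\kappa_i=\gamma_i\lambda_i/\bar\lambda$ and $\kappa=\min_i\kappa_i$.

By Prop. 3,

$$\boxed{\ \kappa\le\alpha\ \text{ for every }\sigma>0,\qquad \kappa=\alpha-O(\sigma^2)\ \text{ as }\sigma\to0.\ }\tag{8}$$

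The Riccati equation (4) sees the averaged information $\bar\lambda I$, while the gain (5) still contains $\Lambda$. The numbers $\kappa_i$ measure this mismatch.

## 4 The anisotropy threshold

### 4.1 Offsets without process noise

Suppose that $Q=0$, that all eigenvalues of $F$ equal 1, and that $(F,C)$ is observable. The offset is then an unknown polynomial in $n$ of degree less than $k$. Define

$$\chi_t(z)=t\prod_{l=0}^{k-1}(z+l+1)+(1-t)\prod_{l=0}^{k-1}(z-l).$$

Let $s$ be the largest real part of a root of $\chi_{\kappa_1}\cdots\chi_{\kappa_d}$, and let $r=\max(s,-1/2)$.

**Theorem 1.** *Under these assumptions, the following hold for system (1).*

*(a) The covariance that the TFG-IEKF reports for the offset is almost surely $(k^2/\bar\lambda)\,I/n+o(1/n)$. The posterior covariance is $k^2\Lambda^{-1}/n+o(1/n)$.*

*(b) The offset error of the TFG-IEKF satisfies*

$$\boxed{\ \limsup_{n\to\infty}\frac{\log|Ce_n|}{\log n}=r\quad\text{almost surely.}\ }$$

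*If $k=1$ and $r>-1/2$, the upper limit is a limit.*

*(c) The exponent has the optimal value $r=-1/2$ if and only if $\kappa\ge1/2$.*

*Proof.* We condition on $\mathcal A$ and assume the limits of Prop. 3. Constants may depend on the conditioning.

*Step 1: rescaling.* Let $\phi_n=(1,n,\dots,n^{k-1})^T$. There is an invertible matrix $T$ with $CF^n=\phi_n^TT$. Put $\Delta_n=\operatorname{diag}(\phi_n)$, $D=\operatorname{diag}(0,\dots,k-1)$ and $\mathbf 1=(1,\dots,1)^T$. The rescaled error $x_n=\Delta_nTF^{-n}e_n$ satisfies $Ce_n=\mathbf 1^Tx_n$.

By (4), the inverse of $(TF^{-n})S_n(TF^{-n})^T$ is

$$\mathcal I_n=\mathcal I_0+\sum_{l\le n}\phi_l\phi_l^T\otimes\Lambda_l.$$

Let $\mathcal H=(1/(a+b+1))_{0\le a,b<k}$ be the Hilbert matrix. Summation by parts and Prop. 3 give $n^{-1}\Delta_n^{-1}\mathcal I_n\Delta_n^{-1}\to\bar\lambda\mathcal H$. For the exact Kalman filter, the limit is $\mathcal H\otimes\Lambda$.

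The identity $D\mathcal H+\mathcal HD+\mathcal H=\mathbf 1\mathbf 1^T$ gives

$$D-\mathcal H^{-1}\mathbf 1\mathbf 1^T=-\mathcal H^{-1}(D+I)\mathcal H.\tag{9}$$

Taking traces yields $\mathbf 1^T\mathcal H^{-1}\mathbf 1=k^2$, which proves (a).

For $n\ge2$, equation (5) becomes

$$
\begin{aligned}
x_n&=\Big(I+\frac{D-G_n\mathbf 1^T}{n}+O(n^{-2})\Big)x_{n-1}-\frac{G_nv_n}{n},\\
G_n&=\mathcal H^{-1}\mathbf 1\otimes\nu_n\Lambda/\bar\lambda+o(1).
\end{aligned}\tag{10}
$$

The matrices $D-G_n\mathbf 1^T$ are bounded, and their averages tend to

$$\bar B=\bigoplus_i\big(D-\kappa_i\mathcal H^{-1}\mathbf 1\mathbf 1^T\big).$$

The characteristic polynomial of $D-t\mathcal H^{-1}\mathbf 1\mathbf 1^T$ is affine in $t$, because the perturbation has rank one. It agrees with $\chi_t$ at $t=0$ and, by (9), at $t=1$. It therefore equals $\chi_t$, and $s$ is the largest real part of an eigenvalue of $\bar B$.

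*Step 2: transition matrices.* Let $\Psi(n,m)$ be the transition matrix of (10). Lemma 1 of the Appendix, with step $1/m$, gives $\Psi(2m,m)\to2^{\bar B}$. The matrices $\Psi(n,m)$ with $m\le n\le2m$ are uniformly bounded. For each $\theta>0$, Lemma 2 then provides $c$ and $n_0$ such that

$$\|\Psi(n,m)\|\le c\,(n/m)^{s+\theta},\qquad\|\Psi(2^l,n_0)\|\ge c^{-1}2^{l(s-\theta)}\tag{11}$$

for $n\ge m\ge1$ and $2^l\ge n_0$.

*Step 3: upper bound.* Given $\mathcal A$, the vector $x_n$ is centred Gaussian. Its covariance $\Xi_n$ satisfies

$$\|\Xi_n\|\le c\sum_{m\le n}(n/m)^{2(r+\theta)}m^{-2}\le c\,n^{2(r+\theta)}.$$

Gaussian tail bounds and the Borel–Cantelli lemma give $|x_n|\le n^{r+o(1)}$.

*Step 4: lower bound.* A centred Gaussian vector $x$ with covariance $\Xi\ne0$ satisfies

$$\mathbb P\big(|x|\le t\|\Xi\|^{1/2}\big)\le t.\tag{12}$$

We apply this at times $2^l$ with $t=l^{-2}$, together with the Borel–Cantelli lemma.

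Suppose first that $r=-1/2$. Given $\mathcal A$, the estimate is a function of $y_1,\dots,y_n$. The covariance of $Ce_n$ thus dominates the posterior covariance in (a), and (12) proves (b).

Suppose now that $r>-1/2$. By induction in (5), every $\Xi_n$ is positive definite: a row vector that annihilates $K_n$ is left unchanged by $I-K_nC$. Since $\Xi_n\succeq\Psi(n,n_0)\Xi_{n_0}\Psi(n,n_0)^T$, (11) and (12) give $|x_{2^l}|\ge2^{l(r-o(1))}$.

If $n'$ is the first power of two after $n$, then $x_{n'}=\Psi(n',n)x_n+O(n^{-1/2}\log n)$ almost surely. Hence $|x_n|=n^{r+o(1)}$, which settles the case $k=1$.

For general $k$, rewrite (10) as

$$x_n=\Big(I+\frac{D-\mathcal H^{-1}\mathbf 1\mathbf 1^T}{n}+O(n^{-2})\Big)x_{n-1}+\frac{\mathcal H^{-1}\mathbf 1-G_n}{n}\,Ce_{n-1}-\frac{G_nv_n}{n}.$$

By (9) and the argument of Step 2, the first term has transition matrices of size $O((n/m)^{-3/4})$. As in Step 3, the response to the last term is almost surely at most $n^{-1/2+o(1)}$. So a bound $|Ce_n|=O(n^{r'})$ with $-1/2<r'<r$ would imply $|x_n|=O(n^{r'})$. This is a contradiction, and (b) follows.

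*Step 5: the threshold.* A root $z$ of $\chi_t$ satisfies $|t|\prod|z+l+1|=|1-t|\prod|z-l|$. Moreover

$$|z+l+1|^2-|z-l|^2=(2l+1)(2\operatorname{Re}z+1).$$

Thus $\operatorname{Re}z>-1/2$ if and only if $|t|<|1-t|$, that is, $t<1/2$. This proves (c). ∎

For $k=1$ we have $\chi_t=z+t$. For $k=2$ we have $\chi_t=z^2+(4t-1)z+2t$, whose roots sum to $1-4t$. Together with (8), this gives the following.

**Corollary 1.** *For the TFG-IEKF on system (1) with $Q=0$:*

- *If $\alpha<1/2$, then for every $\sigma>0$ the error on a constant offset is almost surely $n^{-\kappa+o(1)}$, with $\kappa\le\alpha$. Its ratio to the reported standard deviation tends to infinity.*
- *If $\alpha<1/4$, then for every $\sigma>0$ the error on a linearly drifting offset is almost surely unbounded, with $r\ge1/2-2\alpha$.*
- *If $\alpha>1/2$ and $\sigma$ is small enough, then $r=-1/2$ for polynomial offsets of every degree.*

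### 4.2 Offsets with process noise

The local convergence theory [1, Prop. 6], [2] assumes that the process noise excites the whole state. We now show that this assumption does not remove the threshold.

Fix an observable pair $(A,C)$ and a matrix $\bar Q\succ0$. Let $\Pi\succ0$ solve

$$A\Pi+\Pi A^T+\bar Q-\bar\lambda\,\Pi C^TC\Pi=0,\qquad\text{and set }L=\bar\lambda\,\Pi C^T.\tag{13}$$

We use the standard facts that $A-LC$ is Hurwitz and that the associated Riccati flow converges to its equilibrium, uniformly on bounded sets of positive semidefinite initial values.

For small $h>0$, consider the slowly varying offset model

$$F=I+hA,\qquad Q=h^2\bar Q,\qquad S_0=h\Pi.\tag{14}$$

The linearized system is then uniformly observable, and its noise covariances are bounded and uniformly positive definite. Let $s$ now denote the largest real part of an eigenvalue of

$$\bar B=\bigoplus_i(A-\kappa_iLC).$$

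**Theorem 2.** *Fix $\sigma>0$, the landmarks, $N$ and $(A,C,\bar Q)$. For all sufficiently small $h$, the imperfect IEKF on (1), (14) has mean-square error $O(h)$ on $X_n$, uniformly in $n$. The TFG-IEKF satisfies*

$$\boxed{\ \mathbb E|e_n|^2\ge c\,h\,e^{shn}\ \text{ if }s>0,\qquad \sup_n\mathbb E|e_n|^2\le c\,h\ \text{ if }s<0.\ }$$

*Proof.* Equation (4) is the Riccati equation of a linear system with measurement covariances $\Lambda_n^{-1}\preceq I/\lambda_1$. Its solution is dominated by the error covariance of the observer with constant gain $hL$. That covariance is $O(h)$, because $A-LC$ is Hurwitz. Thus $\Pi_n=S_n/h$ is bounded uniformly in $n$, in small $h$ and in the realization. Taking $\Lambda_n=\Lambda$ proves the claim about the imperfect IEKF.

Expanding (4) gives

$$\Pi_n=\Pi_{n-1}+h\big(A\Pi_{n-1}+\Pi_{n-1}A^T+\bar Q-\Pi_{n-1}(C^TC\otimes\Lambda_n)\Pi_{n-1}\big)+O(h^2).$$

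Replacing $\Lambda_n$ by $\bar\lambda I$ gives a Riccati flow with the exponentially stable equilibrium $\Pi\otimes I$. Choose a quadratic Lyapunov norm for its linearization. For small $a$, the flow preserves the ball $\mathcal B_a$ of radius $a$ about the equilibrium, and its time-one map sends $\mathcal B_a$ into a strictly smaller ball.

Divide time into blocks of $\lfloor1/h\rfloor$ steps. Call a block *good* if all partial sums of $h(\Lambda_n-\bar\lambda I)$ and $h(\nu_n-\Gamma)$ over it have norm at most $\varepsilon$. For fixed $\varepsilon$, the conditional probability that the next block is good tends to one as $h\to0$, uniformly in the past. Indeed the summands are $O(h)$, so it suffices to apply Prop. 3 at a bounded number of points of the block.

Call a good block *regular* if it starts with $\Pi_n\in\mathcal B_a$. Take $\varepsilon$ and $h$ small compared with $a$. By Lemma 1, $\Pi_n$ stays in $\mathcal B_{2a}$ during a regular block and ends in $\mathcal B_a$. On such a block,

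$$(I-K_nC)F=I+h\big(A-\Pi C^TC\otimes\nu_n\Lambda\big)+O(ha+h^2).$$

By Lemma 1 again, the transition matrix of (5) over the block is $e^{\bar B}+O(a+\varepsilon+h)$. We choose the parameters so that Lemma 2 applies to these matrices with $\theta=|s|/4$. Over any block or part of a block, good or not, the transition matrix has norm at most $e^c$.

*Case $s>0$.* If the first $l$ blocks are good, they are all regular. For small $h$, this event has probability at least $e^{-sl/2}$. On it, the transition matrix from time 0 to any time $n$ in the $l$-th block has norm at least $c\,e^{3sl/4}$.

Given $\mathcal A$, the initial error has covariance $h\Pi\otimes I$ and is independent of the later noises. Therefore

$$\mathbb E|e_n|^2\ge c\,h\,e^{-sl/2}e^{3sl/2}\ge c\,h\,e^{shn}.$$

*Case $s<0$.* By uniform convergence of the Riccati flow, there is an integer $l_0$ such that any $l_0$ consecutive good blocks bring $\Pi_n$ into $\mathcal B_a$, after decreasing $\varepsilon$ and $h$ if necessary. Fix $l>l_0$ so large that the transition matrix over any $l$ consecutive good blocks has norm at most $1/2$.

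For small $h$, the transition matrix $\Psi$ over the next $l$ blocks then satisfies

$$\mathbb E\big[\|\Psi\|^2\mid\text{past}\big]\le\tfrac14+o(1)\,e^{2cl}\le\tfrac12.$$

The noises $w_n^X$ and $K_nv_n$ entering during these blocks are centred given $\mathcal A$ and the past. They contribute a variance $O(h)$. Hence $\mathbb E|e_{\rm end}|^2\le\frac12\mathbb E|e_{\rm start}|^2+ch$. Iterating this inequality, and using the bounded transition matrices at intermediate times, gives the claim. ∎

**Corollary 2.** *If $\kappa\ge1/2$, then $s<0$ for every model (14). If $\kappa<1/2$, then $s>0$ for some model with $k=1$. The latter case includes every $\sigma>0$ when $\alpha<1/2$. If $0<\kappa<1/4$, one can obtain $s>0$ with a triple integrator, whose own trajectories grow only polynomially.*

*Proof.* By (13),

$$(A-tLC)\Pi+\Pi(A-tLC)^T=-\bar Q-(2t-1)\bar\lambda\,\Pi C^TC\Pi.$$

This is negative definite for $t\ge1/2$, which is the classical gain margin argument [12].

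For $A=C=1$ we have $L=1+\sqrt{1+\bar\lambda\bar Q}$. If $\kappa<1/2$, then $1-\kappa L>0$ for small $\bar Q$.

For the triple integrator with $C=(1,0,0)$ and $\bar Q=\operatorname{diag}(0,0,1/\bar\lambda)$, the stabilizing solution gives $L=(2,2,1)^T$. The characteristic polynomial of $A-\kappa LC$ is $z^3+2\kappa z^2+2\kappa z+\kappa$. By Routh's criterion, it has roots with positive real part when $0<\kappa<1/4$. This persists for nearby $\bar Q\succ0$, since the stabilizing solution depends continuously on $\bar Q$. ∎

## 5 The effect of the covariance reset

In view of Prop. 1, one may hope that a reset repairs the filter. The full-order reset [8, 9] replaces $P^+$ by $\mathcal J(\mu)P^+\mathcal J(\mu)^T$, where

$$\mathcal J(\mu)=\sum_{l\ge0}\frac{\mathrm{ad}_\mu^{\,l}}{(l+1)!}.$$

It leaves the $X$ part of the imperfect IEKF unchanged. For the TFG-IEKF, it can destroy convergence altogether.

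**Theorem 3.** *Consider (1) with $d=2$ and a constant offset $X$, that is, $k=1$, $F=C=1$ and $Q=0$. For every $\sigma>0$ and every $N\succ0$, including isotropic $N$, the TFG-IEKF with full-order reset satisfies*

$$\liminf_{n\to\infty}|X-\hat X_n|>0\quad\text{almost surely.}$$

*Proof.* Identify $\mathfrak g$ with $\mathbb R$ and $\mathbb R^2$ with $\mathbb C$. The map $(R,X)\mapsto(R,RX)$ identifies the TFG with $SE(2)$. For $\mu=(\delta,\mu^X)$ we have $\mathrm{ad}_\mu(\xi^R,\xi^X)=(0,\,i\delta\xi^X-i\xi^R\mu^X)$. Summing the series gives

$$\mathcal J(\mu)=\begin{pmatrix}1&0\\ \omega\mu^X&\nu\end{pmatrix},\qquad \nu=\frac{e^{i\delta}-1}{i\delta},\qquad\omega=\frac{1-\nu}{\delta},\qquad|\omega|\le\tfrac12.$$

The covariance is no longer block diagonal, but (7) still holds. Write

$$P=\begin{pmatrix}p&pu^T\\ pu&\Sigma+puu^T\end{pmatrix}.$$

This matrix stays positive definite, since $\nu\neq0$ almost surely. With $\hat R$ the predicted attitude, put $\hat\Lambda=\hat R\Lambda\hat R^T$ and $t_n=\hat R\Lambda(e_{n-1}+v_n)$. Starting from the values $(p,u,\Sigma)$ at time $n-1$, propagation gives

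$$p'=p+\sigma^2,\qquad u'=\frac p{p'}O_nu,\qquad\Sigma'=O_n\Big(\Sigma+\frac{p\sigma^2}{p'}uu^T\Big)O_n^T.$$

The update adds $\operatorname{diag}(j,\hat\Lambda)$ to the inverse covariance, so

$$
\begin{gathered}
\Sigma''=(\Sigma'^{-1}+\hat\Lambda)^{-1},\qquad u''=(I-\Sigma''\hat\Lambda)u',\qquad
\frac1{p''}=\frac1{p'}+j+u'^T(\Sigma'+\hat\Lambda^{-1})^{-1}u',\\
\delta_n=p''(\zeta_n+u''^Tt_n),\qquad\mu_n^X=u''\delta_n+\Sigma''t_n.
\end{gathered}\tag{15}
$$

Since $\nu+\omega\delta_n=1$, the reset gives

$$p_n=p'',\qquad u_n=u''+\omega\Sigma''t_n,\qquad\Sigma_n=\nu\Sigma''\nu^T.\tag{16}$$

Also $|e_n-e_{n-1}|\le|\mu^X_n|$. Let $\mathcal E$ be the event that $\hat X_n$ converges exponentially fast to some limit.

*Step 1: a small covariance collapses.* After the first update $p\le1/j$, so $|u'|\le q|u|$ with $q=(1+j\sigma^2)^{-1}$. Also $\operatorname{tr}\Sigma''\le\operatorname{tr}\Sigma+\sigma^2|u|^2$.

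Suppose that $|u|\le1$ and $|e_{n-1}|\le1$. Then $1/p''\le\sigma^{-2}+j+\lambda_2$. Given $(\mathcal F_{n-1},w_n,v_n)$, the correction $\delta_n$ is thus Gaussian with variance $jp''^2$ bounded below. Now $|\nu|=|\sin(\delta_n/2)/(\delta_n/2)|$ is bounded away from 1 outside any neighbourhood of $\delta_n=0$. By (16), there are $c_1,c_2>0$ such that

$$
\begin{aligned}
\mathbb E[\operatorname{tr}\Sigma_n\mid\mathcal F_{n-1}]&\le(1-c_1)\operatorname{tr}\Sigma'',\\
\mathbb E[\,|u_n|\mid\mathcal F_{n-1}]&\le(1+\lambda_2\operatorname{tr}\Sigma'')\,q|u|+c_2\operatorname{tr}\Sigma''.
\end{aligned}
$$

Put $\mathcal V_n=\operatorname{tr}\Sigma_n+\frac{c_1}{2c_2}|u_n|$. These bounds and (15) provide $\mathcal V_*>0$ and $\vartheta\in(0,1)$ such that

$$\mathbb E[\mathcal V_n\mid\mathcal F_{n-1}]\le\vartheta\mathcal V_{n-1},\qquad \mathbb E[\,|\mu_n^X|\mid\mathcal F_{n-1}]\le c\mathcal V_{n-1}$$

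whenever $\mathcal V_{n-1}\le\mathcal V_*$ and $|e_{n-1}|\le1$.

Start at a time $m\ge1$ with $|e_m|\le1/2$ and $\mathcal V_m\le a\le\mathcal V_*$. Let $\tau$ be the first later time at which $\mathcal V_n>\mathcal V_*$ or $|e_n|>1$. For $n>m$,

$$\mathbb E\big[(\mathcal V_n+|\mu_n^X|)\,1_{\tau\ge n}\mid\mathcal F_m\big]\le c\,a\,\vartheta^{n-m}.\tag{17}$$

If $\tau<\infty$, then $\sum_{m<n\le\tau}(\mathcal V_n+|\mu^X_n|)\ge\min(\mathcal V_*,1/2)$. By Markov's inequality, we can fix $a$ so small that this has conditional probability at most $1/2$. On $\{\tau=\infty\}$, (17) gives $\sum\vartheta^{-n/2}|\mu_n^X|<\infty$ almost surely. Thus $\mathbb P(\mathcal E\mid\mathcal F_m)\ge1/2$.

*Step 2: a small error can lead to a small covariance.* Before each reset, the covariance is at most $\operatorname{diag}(j,\hat\Lambda)^{-1}$, whatever the past. Hence $|\mu_n|\le c(|\zeta_n|+|v_n|+|e_{n-1}|)$. When $|\mu_n|\le1$, the reset changes the covariance by $O(|\mu_n|)$. The norm $\rho_n$ of its $X$ block then satisfies

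$$\rho_n\le(\rho_{n-1}^{-1}+\lambda_1)^{-1}+c|\mu_n|.$$

Suppose that $|e_m|\le\varepsilon$. Consider the event that $|\zeta_n|\le\varepsilon$ and $|v_n|\le\varepsilon$ during the next $\ell\ge2$ steps. Since $g$ is bounded, its conditional probability is at least a positive constant depending on $\ell$ and $\varepsilon$.

On this event, $|e_n|$ and $|\mu_n|$ are $O_\ell(\varepsilon)$, and $\rho_{m+l}\le1/(l\lambda_1)+O_\ell(\varepsilon)$ for $1\le l\le\ell$. At the last step $|u'|^2\le\rho_{m+\ell-1}/\sigma^2$. For small $\varepsilon$, (15) therefore bounds $p_{m+\ell}$ below by a constant independent of $\ell$. Finally, $\operatorname{tr}\Sigma_n\le2\rho_n$ and $|u_n|^2\le\rho_n/p_n$.

Taking $\ell$ large and then $\varepsilon$ small, we obtain the starting conditions of Step 1 at time $m+\ell$. So there are $\varepsilon,c>0$ such that, for every $m$,

$$\mathbb P(\mathcal E\mid\mathcal F_m)\ge c\quad\text{on }\{|e_m|\le\varepsilon\}.$$

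*Step 3: conclusion.* By Lévy's zero–one law, $\mathcal E$ holds almost surely on the event $\{\liminf|e_n|=0\}$. On that event, $e_n$ therefore tends to zero exponentially fast.

However, $\hat X_n$ is a function of the measurements. By the proof of Prop. 2(c), the posterior of $X$ is Gaussian with covariance $(S_0^{-1}I+n\Lambda)^{-1}$, so its density is $O(n)$. Hence $\mathbb P(|e_n|\le n^{-2})=O(n^{-3})$, and almost surely $|e_n|>n^{-2}$ for all large $n$. The event $\{\liminf|e_n|=0\}$ thus has probability zero. ∎

## 6 Applications

### 6.1 Planar sensor with unknown lever arm

Let $d=2$, and let $\rho\ge1$ be the ratio of the sensor's standard deviations along its two axes. Then $\alpha=2/(1+\rho^2)$. By Corollary 1, in the setting of Def. 1, the TFG-IEKF loses the optimal rate for a constant lever arm once $\rho>\sqrt3$. Its error on a linearly drifting offset is unbounded once $\rho>\sqrt7$.

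### 6.2 Multi-antenna GNSS

Exchanging the frames gives a model with the usual gyroscope equation, also in dimension 3. Put $R'=R^T$, $x=-X$ and $\Omega_n=O_n^T$. Then (1) becomes

$$R_n'=R_{n-1}'\Omega_n\exp(w_n'),\qquad x_n=Fx_{n-1}-w_n^X,\qquad Y_n^m=Cx_n+R_n'b^m+V_n^m.$$

Here $w'_n=-\mathrm{Ad}_{O_nR_{n-1}}w_n$ is again isotropic white noise. The $b^m$ are antenna positions on the vehicle, $Cx_n$ is the position of their centroid, and $N$ is fixed in the world frame.

For these outputs, [1] prescribes the left-invariant filter. Its innovations and noise matrices are those of Section 2.2, and its linearized error is the opposite of the one used there. Its correction is therefore $-\mu$, and substitution in its update formula gives $\hat R'=\hat R^T$ and $\hat x=-\hat X$. Theorems 1 and 2 apply to it without change. The exact benchmark is now the EKF with additive position error.

Suppose that the two horizontal standard deviations are equal and that the vertical one is $\rho\ge1$ times larger. Then $\alpha=3/(1+2\rho^2)$. For antennas satisfying (2), $Q=0$ and any $\sigma>0$, we obtain:

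| Position model | $\rho$ | Error exponent, invariant filter | Error exponent, additive filter |
|---|---|---|---|
| Constant | 2 | at least $-1/3$ | $-1/2$ |
| Constant | 3 | at least $-3/19$ | $-1/2$ |
| Constant velocity | 3 | at least $+7/38$ | $-1/2$ |

### 6.3 Tuning and scope

**Remark 1 (Isotropic tuning).** Suppose that the filter without reset is given $\|N\|I$ in place of $N$. Then $\Lambda$ is replaced by $\lambda_1I$ in (4) and (5). The noise $\eta_n$ still has a fixed nondegenerate covariance, invariant under the sign changes used in Prop. 3. The proofs of Sections 3 and 4 apply with $\kappa_i=\gamma_i=1-O(\sigma^2)$. For small $\sigma$, this deliberately inexact tuning restores the exponent $-1/2$ and the stability of the slow models (14).

**Remark 2 (Time scales).** The results are asymptotic at fixed $\sigma$. Heuristically, the averaging of Prop. 3 takes about $\sigma^{-2}$ steps, the time for integrated gyroscope noise to reach one radian. This is very long for accurate gyroscopes, and we do not prove a finite-time estimate. The transient advantages observed in [1, 5] are compatible with our results.

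## 7 Conclusion

Autonomous errors and state-independent Jacobians do not imply consistency or mean-square stability, even with exactly known noise covariances. The noise-free theorems of [1] therefore cannot be extended to such guarantees on all natural systems. On the family (1), the optimal exponent for polynomial offsets and the stability of all sufficiently slow models (14) have the same threshold $\kappa=1/2$. It becomes $\alpha=1/2$ as the attitude noise vanishes.

The rotation of the covariance described in Prop. 1 is also present in inertial navigation with IMU biases. Our exponents rely on the exact decoupling of Prop. 2, and their counterpart for that coupled system remains open. So does the effect of resets other than the full-order one.

## 8 Appendix

**Lemma 1 (Averaging).** *Let $f(t,x,a)$ be smooth and affine in $a$. Suppose that, for $lh\le1$,*

$$x_{l+1}=x_l+hf(lh,x_l,a_l)+O(h^2),\qquad\Big|h\sum_{i<l}(a_i-\bar a)\Big|\le\varepsilon.$$

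*Let $x(t)$ solve $\dot x=f(t,x,\bar a)$ with $x(0)=x_0$. If $x_l$, $a_l$ and $x(t)$ stay in fixed compact sets, then $|x_l-x(lh)|=O(h+\varepsilon)$.*

*Proof.* The coefficient of $a_l-\bar a$ in $f$ is bounded and changes by $O(h)$ per step. By summation by parts, these terms contribute $O(\varepsilon)$ to $x_l-x_0$. Gronwall's inequality gives the result. ∎

**Lemma 2 (Nearly constant products).** *Let $B$ have spectral radius $e^s$, and let $\theta>0$. There are a neighbourhood of $B$ and a constant $c$ such that every product of $l$ matrices from this neighbourhood has norm between $c^{-1}e^{(s-\theta)l}$ and $c\,e^{(s+\theta)l}$.*

*Proof.* For the upper bound, use a norm in which $\|B\|<e^{s+\theta}$.

For the lower bound, split the space into the generalized eigenspace $\mathcal U$ of the eigenvalues of modulus $e^s$ and the complementary invariant space $\mathcal W$. Decreasing $\theta$ if necessary, choose norms with $|Bu|\ge e^{s-\theta/2}|u|$ on $\mathcal U$ and $|Bw|\le e^{s-2\theta}|w|$ on $\mathcal W$. Every matrix close enough to $B$ preserves the cone $\{|w|\le|u|\}$. On this cone it multiplies $|u|$ by at least $e^{s-\theta}$. ∎
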